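# Asymptotic variance and optimal tuning of the truncated Langevin-Hastings algorithm for generalised linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional simulation in Poisson-log normal and binomial-logit models with $n$ correlated Gaussian random effects. The parameters are fixed, the data come from the model, and the covariance matrix has bounded absolute row sums and a diagonal bounded away from zero. Efficiency is measured by the variance in the Markov chain central limit theorem, averaged over the random effects and minimised over the proposal variance. For the Langevin-Hastings algorithm, with the Poisson gradient truncated at twice the largest count, this quantity is of exact order $n^{1/3}$. We find its constant and show that it is attained precisely when the acceptance rate tends to $0.574$. For random walk Metropolis it is at least of order $n$, and for untruncated Langevin-Hastings in the Poisson model it is infinite. For the Poisson model with nonnegative covariances, common variance $\sigma^2$ and truncation level $1\le H\le n$, it equals $\max\{n^{1/3},\,n e^{-(\log H)^2/(2\sigma^2)},\,H\}$ up to a factor $n^{o(1)}$.

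**Keywords:** asymptotic variance; conditional simulation; generalised linear mixed model; Langevin-Hastings algorithm; optimal scaling; truncation.

## 1 Introduction

Prediction in a spatial generalised linear mixed model (GLMM) requires simulation of many dependent random effects given the data (Diggle *et al.*, 1998). Christensen, Møller and Waagepetersen (2001), henceforth CMW, recommend a Langevin-Hastings algorithm with truncated gradient, a device going back to Roberts and Tweedie (1996) and Møller *et al.* (1998). They prove geometric ergodicity, and hence a central limit theorem. Their evidence about the variance in that theorem is empirical. They truncate at about twice the largest count, tune the acceptance rate to 0.57, and find much smaller variances than for random walk Metropolis, while noting that the theory behind this tuning covers neither their algorithm nor their target. The rule remains in common use (Diggle *et al.*, 2013). We prove that the recipe is asymptotically right, and determine how the variance depends on the truncation level.

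The order $n^{1/3}$ and the rate $0.574$ come from the diffusion limit of Roberts and Rosenthal (1998) for product targets. Extensions include Breyer *et al.* (2004), Pillai *et al.* (2012) and Dobson *et al.* (2026), while Breyer and Roberts (2000) treat random walk Metropolis for Gibbs fields. For dependent targets with bounded second and third derivatives, in suitable norms, Chen *et al.* (2023) obtain mixing from a warm start in about $n^{3/7}$ steps. For GLMMs, Roy and Zhang (2023) give further results on geometric ergodicity. Power (2026) obtains quantitative bounds for random walk Metropolis with steep potentials, and raises the corresponding question for truncated Langevin algorithms.

Neither a diffusion limit nor a warm start bound controls the asymptotic variance, because both ignore rare states in which the chain may be stuck. The distinction is real: we show that without truncation the variance in the Poisson model is infinite. A spectral gap does control the variance; see Qin (2026) for an algorithm with random step size. However, at proposal variance $n^{-1/3}$ the gap is at most $\exp(-cn^{1/3})$ even for a standard normal target, since proposals from the mode are rejected (cf. Chewi *et al.*, 2021). We therefore weigh the holding time at every state against the probability of that state. To our knowledge this gives the first proof of the $n^{1/3}$ law and the $0.574$ rule for the asymptotic variance itself in a dependent non-Gaussian model.

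Section 2 describes the models and algorithms. Section 3 gives the asymptotic variance of Langevin-Hastings. Section 4 treats the choice of proposal variance and truncation level, and Section 5 discusses limitations. Two longer proofs are in the appendices.

## 2 Background

### 2.1 Models and data

Let $\Gamma$ be standard normal in $\mathbb R^d$, let $Q$ be an $n\times d$ matrix, and put $S=Q\Gamma$ and $\Sigma=QQ^{\mathrm T}$. Given $S$, the observations $Y_i$ are independent with means $\lambda(S_i+o_i)$, where $o_i$ is the known regression term. We consider

(i) the Poisson-log normal model, with $\lambda(\eta)=e^\eta$;

(ii) the binomial-logit model with a fixed number $N_0$ of trials, with $\lambda(\eta)=N_0e^\eta/(1+e^\eta)$.

We let $n\to\infty$ and assume that, for a fixed $\kappa\ge1$,
$$\max_i\sum_j|\Sigma_{ij}|\le\kappa,\qquad \min_i\Sigma_{ii}\ge1/\kappa,\qquad \max_i|o_i|\le\kappa,\qquad d\le\kappa n. \tag{1}$$
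This covers stationary fields with summable covariances on a growing grid, represented by Cholesky factorisation or by a circulant embedding of bounded relative size. Stationarity is not needed, and $\Sigma$ may be singular. By (1), $\Sigma$ has norm at most $\kappa$ on every $\ell^p$, and $d\ge n/\kappa^2$.

For $\gamma\in\mathbb R^d$ write $s=Q\gamma$, $\eta=s+o$ and $\mu=\lambda(\eta)$. Functions and products of $n$-vectors are taken entrywise. The distribution $\pi$ of $\Gamma$ given $Y=y$ has density proportional to $e^{-U}$, where
$$\nabla U(\gamma)=\gamma+Q^{\mathrm T}(\mu-y),\qquad \nabla^2U\ge I. \tag{2}$$
Hence $\pi$, the standard normal distribution and their product all satisfy
$$\operatorname{Var}f\le \mathrm E|\nabla f|^2,\qquad \mathrm Ee^{f-\mathrm Ef}\le \mathrm Ee^{|\nabla f|^2} \tag{3}$$
for integrable, locally Lipschitz $f$ (Bakry *et al.*, 2014; Bobkov and Götze, 1999). In particular, Lipschitz functions have Gaussian tails about their means.

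The symbols $\mathrm E$, $\operatorname{Var}$ and $\|\cdot\|_p$ refer to $\pi$, together with the proposal noise when this is present. The symbol $\mathbf E$ and the phrases "in probability" and "with high probability" refer to the joint distribution of $(\Gamma,Y)$. Positive constants $c,C$ do not depend on $n$, the data or the tuning parameters, and inequalities are meant for large $n$. Put
$$L=\exp\{(\log n)^{2/3}\}=n^{o(1)},$$
and write $u\lesssim u'$ if $u\le L^Cu'$. Define
$$X(\gamma)=\sum_i\mu_i1\{\mu_i>L/2\},\qquad \nu(H)=\mathrm E\,\#\{i:\mu_i>3H/4\}.$$

**Lemma 1.** *Under (1), the following hold with high probability.*

*(T1) $\max_iy_i\le L$ and $\sum_iy_i^4+\mathrm E\big[|\gamma|^2+\sum_i(s_i^4+\mu_i^4)\big]\le Cn$.*

*(T2) $\mathrm Ee^{X/16}\le2$. In particular $\pi(X>0)\le2e^{-L/32}$.*

*(T3) $\nu(H)\le1+\#\{i:y_i>H/2\}$ for all $H\ge(\log n)^2$.*

*Proof.* This is given in Appendix A. □

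We call such data *typical*. We argue along arbitrary sequences of typical data and tuning parameters, so the latter may depend on the data.

### 2.2 Algorithms and asymptotic variances

Let $h>0$ and $\varepsilon=\sqrt h$, let $z$ be standard normal in $\mathbb R^d$, and put $\zeta=Qz$. The algorithms propose
$$\gamma'=\gamma-(h/2)g(\gamma)+\varepsilon z. \tag{4}$$
Random walk Metropolis has $g=0$. Langevin-Hastings with truncation level $H\in\,]0,\infty]$ has $g=g_H$, where
$$g_H(\gamma)=\gamma+Q^{\mathrm T}(\mu\wedge H-y). \tag{5}$$
A prime indicates evaluation at the proposal, and $\delta=\eta'-\eta$. The proposal is accepted with probability $\alpha=1\wedge e^\Delta$, where
$$\Delta=U(\gamma)-U(\gamma')+\tfrac12(\gamma'-\gamma)\cdot(g+g')+\tfrac h8\big(|g|^2-|g'|^2\big). \tag{6}$$
Let $a(\gamma)=\mathrm E_z\alpha$, and let $\bar a=\mathrm Ea$ be the acceptance rate.

Write $P$ for the transition kernel and $\mathcal E(f)=\mathrm E[f(I-P)f]$. The asymptotic variance $v(\psi)\in[0,\infty]$ is the limit of $m$ times the variance of the average of $\psi$ over $m$ stationary iterations. When finite, it is the variance in the central limit theorem (Kipnis and Varadhan, 1986). By the spectral theorem,
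$$v(\psi)+\operatorname{Var}\psi=2\sup_f\operatorname{Cov}(\psi,f)^2/\mathcal E(f). \tag{7}$$
This equals $2\operatorname{Cov}(\psi,u)$ if $u\in L^2(\pi)$ solves $(I-P)u=\psi-\mathrm E\psi$.

Let $v_\infty(\psi)$ be the asymptotic variance for the Langevin diffusion $d\Gamma_t=-\frac12\nabla U(\Gamma_t)dt+dW_t$. By (3), $v_\infty(\psi)\le4\operatorname{Var}\psi$. Our overall measures of Monte Carlo error are
$$V=\frac1n\sum_{i=1}^nv(s_i),\qquad V_\infty=\frac1n\sum_{i=1}^nv_\infty(s_i).$$

## 3 Asymptotic variance of Langevin-Hastings

The analogue of the constant in Roberts and Rosenthal (1998) is $K>0$, given by
$$K^2=\frac1{48n}\mathrm E\Big[5\sum_{j,k,l}(\partial_{jkl}U)^2+3\operatorname{tr}\big((\nabla^2U)^3\big)\Big]. \tag{8}$$
In model (i) we call $H=H(y)$ *admissible* if, for some fixed $b>0$ and with high probability,
$$(\log n)^2\le H\le n^{1/3-b},\qquad \#\{i:y_i>H/2\}\le n^{1/3-b}. \tag{9}$$
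The choice $H=2\max_iy_i$ is admissible; see Appendix A. In model (ii), admissible means $H=\infty$.

**Theorem 1.** *Consider model (i) or (ii) under (1), with data generated by the model. Let $H$ be admissible, and let $1/\ell\le hn^{1/3}\le\ell$ for a fixed $\ell$.*

*(a) With high probability $c\le K\le C$. Moreover $\bar a-2\Phi(-K\sqrt{nh^3}/2)\to0$ in probability, where $\Phi$ is the standard normal distribution function.*

*(b) For each fixed $k$, with high probability,*
$$v(\psi)\le Cn^{1/3}\operatorname{Var}\psi+n^{-k}\|\psi\|_8^2\qquad\text{for all }\psi\in L^8(\pi).$$

*(c) For each fixed measurable $\varphi:\mathbb R\to\mathbb R$ of at most exponential growth,*
$$\frac1n\sum_{i=1}^n\big|\,h\bar a\,v(\varphi(s_i))-v_\infty(\varphi(s_i))\big|\to0\quad\text{in probability}.$$

Part (c) includes prediction of random effects, relative risks $e^{S_i}$ and exceedance probabilities. The proof occupies the rest of this section.

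### 3.1 Acceptance probabilities

For later use we work under a weaker condition. For fixed $\ell$ and $0<b\le1/8$, assume
$$h\le\ell n^{-1/3},\qquad\text{and}\qquad\begin{cases}H\ge1,\quad h(H+\nu(H))\le n^{-b}&\text{in model (i)},\\ H=\infty&\text{in model (ii)}.\end{cases} \tag{10}$$
By (T3), this holds in the setting of Theorem 1 after decreasing $b$.

**Proposition 1.** *Assume (1), (10) and typical data.*

*(a) We have $c\le K\le C$ and $\mathrm E\,|a(\gamma)-2\Phi(-K\sqrt{nh^3}/2)|\to0$.*

*(b) There are a function $w\ge1$ and a constant $w_0$ such that*
$$\Pr{}_z\big(\alpha<1/w(\gamma)\big)\le\tfrac1{10}\ \text{ for every }\gamma,\qquad \mathrm E[w^{12};\,w>w_0]\le Ce^{-(\log n)^2}. \tag{11}$$

*Proof.* This is given in Appendix B. □

### 3.2 The Poisson equation

Put $G_f(\gamma)=\mathrm E_z[\alpha\,(f(\gamma')-f(\gamma))^2]$. Then $\mathrm EG_f=2\mathcal E(f)$, and Jensen's inequality gives $\|G_f\|_{p/2}\le4\|f\|_p^2$ for $p\ge2$.

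Andrieu and Power (2026) transfer Poincaré inequalities from a diffusion to a chain by linear smoothing. The next lemma is a weighted variant. It smooths by a trimmed mean, so that proposals with small acceptance probability can be ignored.

**Lemma 2.** *Under the assumptions of Proposition 1, for $f\in L^2(\pi)$,*
$$\operatorname{Var}f\le(C/h)\,\mathrm E[wG_f]. \tag{12}$$

*Proof.* Truncating $f$ decreases $G_f$, so we may take $f$ bounded. Let $q_u(x)$ be the $u$-quantile of $f(x+\varepsilon z)$, and put $\hat f(x)=2\int_{1/4}^{3/4}q_u(x)\,du$. The total variation distance between $N(x,hI)$ and $N(\tilde x,hI)$ is at most $t=|x-\tilde x|/\varepsilon$. Thus $q_{u-t}(x)\le q_u(\tilde x)\le q_{u+t}(x)$, and for $t\le1/20$,
$$|\hat f(\tilde x)-\hat f(x)|\le2t\,\big(q_{4/5}(x)-q_{1/5}(x)\big).$$
By (10), the proposal mean $\xi(\gamma)=\gamma-(h/2)g_H(\gamma)$ is 1-Lipschitz. Put $f_1=\hat f\circ\xi$ and $\rho=(20wG_f)^{1/2}$. By (11) and Markov's inequality,
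$$\Pr{}_z\big(|f(\gamma')-f(\gamma)|>\rho(\gamma)\big)\le\tfrac1{10}+\tfrac1{20}<\tfrac15.$$
So $|q_u(\xi(\gamma))-f(\gamma)|\le\rho(\gamma)$ for $1/5\le u\le4/5$. This gives $|f-f_1|\le\rho$ and $|\nabla f_1|\le4\rho/\varepsilon$. Applying (3) to $f_1$ proves (12). □

**Proposition 2.** *Assume in addition that $h\ge n^{-2}$, and fix $k$. For every centred $\psi\in L^8(\pi)$, the equation $(I-P)u=\psi$ has a solution with*
$$\|u\|_2\le(C/h)\|\psi\|_2+n^{-k}\|\psi\|_8.$$

*Proof.* We first obtain a crude bound, by the argument used for weak Poincaré inequalities (Liggett, 1991; Andrieu *et al.*, 2022). Let $\|\psi\|_8=1$ and $f_t=e^{-t(I-P)}\psi$, so that $\|f_t\|_8\le1$. By Hölder's inequality and (11),
$$\mathrm E[wG_{f_t}]\le(\mathrm EG_{f_t})^{7/8}\big(\|w^8\|_{4/3}\|G_{f_t}\|_4\big)^{1/8}\le C\,\mathcal E(f_t)^{7/8}.$$
Hence (12) gives
$$\frac d{dt}\|f_t\|_2^2=-2\mathcal E(f_t)\le-c\big(h\|f_t\|_2^2\big)^{8/7},$$
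so $\|f_t\|_2^2\le Ch^{-8}t^{-7}$. By interpolation,
$$\|f_t\|_4\le\|f_t\|_2^{1/3}\|f_t\|_8^{2/3}\le1\wedge Ch^{-4/3}t^{-7/6}.$$
Thus $u=\int_0^\infty f_t\,dt$ is a centred solution with $\|u\|_4\le Ch^{-4/3}$.

Now apply (12) to $u$, and split according to whether $w\le w_0$. Since $\mathcal E(u)=\mathrm E[\psi u]$,
$$\|u\|_2^2\le\frac Ch\Big(w_0\|\psi\|_2\|u\|_2+\|w1\{w>w_0\}\|_2\|u\|_4^2\Big)\le\frac Ch\|\psi\|_2\|u\|_2+n^{-2k}.$$
The claim follows. □

### 3.3 Comparison with the diffusion

*Proof of Theorem 1.* Parts (a) and (b) follow from Propositions 1 and 2.

For (c), first let $\varphi$ be Lipschitz. Put $\psi_i=\varphi(s_i)-\mathrm E\varphi(s_i)$. The map $\Psi=(\psi_i)_i:\mathbb R^d\to\mathbb R^n$ is $C$-Lipschitz, and $\|\psi_i\|_8\le C$. Let $P_t$ be the semigroup of the diffusion, and put $\Theta=\int_0^\infty P_t\Psi\,dt$. Then $v_\infty(\psi_i)=2\mathrm E[\psi_i\Theta_i]$. By (2), two diffusions driven by the same noise contract by the factor $e^{-t/2}$, so $\Theta$ is also $C$-Lipschitz. We claim that, in $L^2(\pi;\mathbb R^n)$,
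$$(I-P)\Theta=h\bar a\,\Psi+o(h\sqrt n). \tag{13}$$

The stationary diffusion satisfies $\mathrm E(f(\Gamma_t)-f(\Gamma_0))^2\le t\,\mathrm E|\nabla f|^2$. Applied to the $\psi_i$, this gives
$$\Theta-P_h\Theta=\int_0^hP_t\Psi\,dt=h\Psi+O(h^{3/2}\sqrt n).$$
Couple the proposal to the diffusion by $\Gamma_0=\gamma$ and $W_h=\varepsilon z$. Then
$$\gamma'-\Gamma_h=\frac12\int_0^h\big(\nabla U(\Gamma_t)-g_H(\gamma)\big)dt.$$
By (T1), $\mathrm E|\nabla U(\Gamma_t)-\nabla U(\gamma)|^2\le t\,\mathrm E\operatorname{tr}((\nabla^2U)^2)\le Ctn$. By (T2) and (10),
$$\mathrm E|\nabla U-g_H|^2\le\kappa\big(L^2\nu(H)+\mathrm EX^2\big)=o(n).$$
Thus $\gamma'-\Gamma_h=o(h\sqrt n)$ in $L^2$, and therefore $\Theta(\gamma)-\mathrm E_z\Theta(\gamma')=h\Psi+o(h\sqrt n)$. Next,
$$(I-P)\Theta(\gamma)=a(\gamma)\big(\Theta(\gamma)-\mathrm E_z\Theta(\gamma')\big)-\operatorname{Cov}_z\big(\alpha,\Theta(\gamma')\big).$$
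By (3), the projection of $\Theta(\gamma')$ on any unit vector has $z$-variance at most $Ch$. The covariance vector therefore has length at most $C\sqrt h=o(h\sqrt n)$. Finally,
$$\mathrm E[(a-\bar a)^2|\Psi|^2]\le\|a-\bar a\|_4^2\sum_i\|\psi_i\|_4^2=o(n)$$
by Proposition 1(a). This proves (13).

Let $(I-P)u_i=\psi_i$ with $\|u_i\|_2\le C/h$, as in Proposition 2. Take the inner product of $u_i$ with the $i$th component of (13). Reversibility and the Cauchy-Schwarz inequality give
$$\sum_i\big|\mathrm E[\psi_i\Theta_i]-h\bar a\,\mathrm E[\psi_iu_i]\big|\le(C\sqrt n/h)\,o(h\sqrt n)=o(n).$$
Since $v(\psi_i)=2\mathrm E[\psi_iu_i]+O(1)$, this proves (c) for Lipschitz $\varphi$.

For general $\varphi$, the $N(0,\Sigma_{ii})$ densities are at most $\kappa$ times the $N(0,\kappa)$ density. We can therefore choose a Lipschitz $\varphi_1$ making $\sup_{n,i}\mathbf E|\varphi(S_i)-\varphi_1(S_i)|^8$ arbitrarily small. By (b), with high probability the seminorms $\sqrt{hv}$ and $\sqrt{v_\infty}$ are both bounded by $C\|\cdot\|_8$. On this event, replacing $\varphi$ by $\varphi_1$ changes the average in (c) by a quantity of arbitrarily small $\mathbf E$-expectation. □

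## 4 Comparison and tuning of the algorithms

### 4.1 Langevin-Hastings against random walk Metropolis

To minimise over all proposal variances we need lower bounds valid at every scale.

**Lemma 3.** *Assume (1) and typical data, and let $h>0$. For random walk Metropolis, $V\ge cn$. For Langevin-Hastings with any $H$,*
$$V\ge c\min\{n,\ h^{-1}\vee nh^2\}-\kappa,\qquad \bar a\le\frac C{n(h\wedge1)^3}.$$

*Proof.* Integration by parts gives $\mathrm E[(s-\mathrm Es)\cdot Q\nabla U]=\operatorname{tr}\Sigma$, and (T1) gives $\mathrm E|\nabla U|^2\le Cn$. Hence $\sum_i\operatorname{Var}s_i\ge cn$. Put $D=\mathrm E[\alpha|\gamma'-\gamma|^2]$, so that $\sum_i\mathcal E(s_i)\le\kappa D/2$. Taking $f=s_i$ in (7) and using the Cauchy-Schwarz inequality, we get
$$V\ge cn/D-\kappa. \tag{14}$$

Let $\tilde\gamma=\gamma-\mathrm E\gamma$. The Jacobian of $g_H$ is $I+Q^{\mathrm T}\operatorname{diag}(t)Q$ with $0\le t_i\le\mu_i$, and $\mathrm E\sum_i(Qg_H)_i^4\le Cn$ by (T1). So (3) and (T1) show that each of
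$$|g|^2,\quad \tilde\gamma\cdot g,\quad |\tilde\gamma|^2,\quad |z|^2,\quad z\cdot g,\quad z\cdot\tilde\gamma$$
has mean $O(n)$ and variance $O(n)$.

Let $\phi$ be a function with $\Pr(\phi(\gamma')\le\phi(\gamma))\le p$, where $\gamma\sim\pi$ and $p\ge1/n$. The measure of accepted pairs $(\gamma,\gamma')$ is symmetric. Hence
$$\bar a\le2p,\qquad D\le2\mathrm E\big[|\gamma'-\gamma|^2;\ \phi(\gamma')\le\phi(\gamma)\big].$$
If $h\le1$, then $|\gamma'-\gamma|^2\le h(2|z|^2+|g|^2)$. Splitting the last factor into its mean and its fluctuation gives
$$D\le Ch\big(np+\sqrt{np}\big)\le Chnp. \tag{15}$$
In particular $D\le Chn$.

Now take $\phi=|\tilde\gamma|^2$. For this choice $|\gamma'-\gamma|^2\le4|\tilde\gamma|^2$ on the event above, so $D\le Cnp$ when $h>1$. We have
$$\phi(\gamma')-\phi(\gamma)=2\varepsilon z\cdot\tilde\gamma+h\big(|z|^2-\tilde\gamma\cdot g\big)-\varepsilon^3z\cdot g+\tfrac14h^2|g|^2.$$
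For $g=0$ this has mean $hd$ and variance at most $C(h+h^2)n$. Chebyshev's inequality allows $p=C/(n(h\wedge1))$, so $D\le C$.

For $g=g_H$ the variance is at most $C(h+h^4)n$. Integration by parts gives
$$d-\mathrm E[\tilde\gamma\cdot g_H]=\sum_i\operatorname{Cov}\big(s_i,(\mu_i-H)_+\big)\ge0$$
and $\mathrm E[g_H\cdot\nabla U]=\mathrm E\operatorname{div}g_H\ge d$. The latter implies $\mathrm E|g_H|^2\ge cn$, so the mean is at least $ch^2n$. We may take $p=C/(n(h\wedge1)^3)$, which gives $D\le C/(h\wedge1)^2$. The lemma follows from (14). □

The strictly log-concave function $u\mapsto(2u)^{2/3}\,2\Phi(-u)$ on $]0,\infty[$ has maximum $c_*\approx0.62$ at a point $u_*$. Put $a_*=2\Phi(-u_*)\approx0.574$.

**Theorem 2.** *Consider model (i) or (ii) under (1), with data generated by the model. For Langevin-Hastings with admissible $H$,*
$$\inf_{h>0}V=(1+o(1))\,c_*^{-1}K^{2/3}V_\infty\,n^{1/3} \tag{16}$$
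*in probability, and $c\le K^{2/3}V_\infty\le C$ with high probability. A choice $h=h(y)$ satisfies $V/\inf_hV\to1$ in probability if and only if $\bar a\to a_*$ in probability. For random walk Metropolis, $\inf_{h>0}V\ge cn$ with high probability.*

*Proof.* Put $u=K\sqrt{nh^3}/2$. By Theorem 1, $h\bar aV=V_\infty+o(1)$, uniformly for $hn^{1/3}$ in a compact subset of $]0,\infty[$. Taking $h=n^{-1/3}$ in Lemma 3 shows that $V_\infty\ge c$, while $V_\infty\le4\kappa$ always. On such compact sets we therefore have
$$V=(1+o(1))\frac{K^{2/3}V_\infty n^{1/3}}{(2u)^{2/3}\,2\Phi(-u)}.$$
By Lemma 3, every $h$ with $V\le Cn^{1/3}$ lies in such a set. This proves (16), and shows that $h$ is asymptotically optimal if and only if $u\to u_*$.

If $u\to u_*$ then $\bar a\to a_*$. Conversely, if $\bar a\to a_*$, then $h\le Cn^{-1/3}$ by Lemma 3, and Proposition 1(a) gives $u\to u_*$. The last assertion is part of Lemma 3. □

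**Remark 1:** Each iteration of either algorithm uses a bounded number of multiplications by $Q$ or $Q^{\mathrm T}$. The advantage in computing time that CMW observed thus grows at least like $n^{2/3}$.

### 4.2 Dependence on the truncation level

CMW show that every finite $H$ gives geometric ergodicity when $h<2$, and that $H=\infty$ does not when $\Sigma$ is invertible. The asymptotic variance is far more sensitive to $H$. Part (a) below rests on the effect of long holding times, which Roberts (1999) studies in general.

**Theorem 3.** *Consider Langevin-Hastings for model (i).*

*(a) If $H=\infty$, then $v(s_i)=\infty$ for all $Q$, $y$ and $h>0$, and every $i$ with $\Sigma_{ii}>0$.*

*(b) Assume (1), with $\Sigma_{ii}=\sigma^2$ fixed and $\Sigma_{ij}\ge0$ for all $i,j$, and let the data be generated by the model. Let $H=H_n\in[1,n]$ be deterministic, and put*
$$N_H=n\exp\Big\{-\frac{(\log H)^2}{2\sigma^2}\Big\},\qquad V_*=\max\{n^{1/3},\,N_H,\,H\}. \tag{17}$$
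*Then for every $\theta>0$, with high probability, $n^{-\theta}V_*\le\inf_{h>0}V\le n^\theta V_*$.*

*Proof.* Re (a). Here constants may depend on $Q$, $o$, $y$ and $h$. Let $x$ be the $i$th row of $Q$, let $A$ be the unit ball centred at $kx$, and put $M=\exp(k\max_j(Qx)_j)$. Let $k\to\infty$. On $A$ we have $U\le CM$ and $s_i-\mathrm Es_i\ge1$, so $\operatorname{Cov}(s_i,1_A)\ge e^{-CM}$.

On $A$ we also have $x\cdot\nabla U\ge cM$, because $\mu_j$ stays bounded when $(Qx)_j\le0$. So the proposal mean has length at least $2c_1M$ for some $c_1>0$. Proposals from $A$ satisfy $|\gamma'|\le c_1M$ with probability at most $e^{-cM^2}$. Accepted pairs with $|\gamma'|>c_1M$ have total mass at most $\pi(|\gamma|>c_1M)\le e^{-cM^2}$. Hence $\mathcal E(1_A)\le2e^{-cM^2}$, and the supremum in (7) is infinite.

Re (b), upper bound. A Gaussian tail bound gives
$$\mathbf E\nu(H)\le n\exp\{-(\log H-C)_+^2/(2\sigma^2)\}\lesssim1+N_H,$$
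so $\nu(H)\lesssim1+N_H$ with high probability. For any small $b>0$, the choice $h=n^{-2b}/V_*$ then satisfies (10). Proposition 2 gives $V\le Cn^{2b}V_*$.

Re (b), lower bound. Lemma 3 gives $V\ge cn^{1/3}$ for all $h$. Two cases remain.

(I) Suppose $N_H\ge n^{1/3}$, so that $\log H\le C\sqrt{\log n}$. By Lemma 3 we may assume $1/n\le h\le n^{-\theta/3}$. Let $\chi(t)=\chi_0(t-\log H)$, where $\chi_0$ is fixed, smooth, nondecreasing and nonconstant, with derivative supported in $[1,4]$. Dots denote derivatives. Call $i$ *active* if $0\le\eta_i-\log H\le5$.

The number of active sites has $\mathbf E$-expectation $\lesssim N_H$. Under the distribution of $\Gamma$, the sum $\sum_i\dot\chi(\eta_i)$ has mean $\gtrsim N_H$ and, by (3), variance $\lesssim N_H$. Conditional expectation does not increase variance. So, with high probability,
$$\mathrm E\,\#\{\text{active }i\}\lesssim N_H,\qquad \mathrm E\sum_i\dot\chi(\eta_i)\gtrsim N_H.$$

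Put $\phi=\sum_i\chi(\eta_i)$. We have $\delta_i=\varepsilon\zeta_i-(h/2)\eta_i+O(hL)$. Thus $\chi$ is constant between $\eta_i$ and $\eta_i'$ at all inactive sites, unless $\max_i|\zeta_i|>\log n$. That event has probability $O(n^{-k})$ for all $k$. Taylor expansion at the active sites and integration by parts give
$$\begin{aligned}\mathrm E[\phi(\gamma')-\phi(\gamma)]&=\tfrac h2\mathrm E[\operatorname{tr}\nabla^2\phi-g_H\cdot\nabla\phi]+O(L^C\varepsilon^3N_H)\\&=\tfrac h2\mathrm E[(\mu-H)_+\cdot\Sigma\dot\chi(\eta)]+O(L^C\varepsilon^3N_H)\gtrsim hN_H.\end{aligned}$$
The last step uses $\Sigma_{ij}\ge0$, and that $\mu_i-H\ge1$ when $\dot\chi(\eta_i)>0$.

The gradients of $\phi(\gamma')-\phi(\gamma)$ in $z$ and $\gamma$ are
$$\varepsilon Q^{\mathrm T}\dot\chi(\eta')\qquad\text{and}\qquad Q^{\mathrm T}\big(\dot\chi(\eta')-\dot\chi(\eta)\big)-\tfrac h2(\nabla g_H)Q^{\mathrm T}\dot\chi(\eta').$$
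By (3) its variance is $\lesssim hN_H$. So (15) holds with $p=L^C/(hN_H)$, and (14) gives $V\gtrsim N_H$.

(II) Suppose $H\ge n^{1/3}$. By Lemma 3 we may assume $L^3/H\le h\le1$. Let $A=\{\mu_1\ge H\}$. With high probability $\mathrm E|s_1|\le\frac14\log L$. Then $s_1-\mathrm Es_1\ge1$ on $A$, and the set $\{X=0,\ |s_1|\le\log L\}$ has $\pi$-measure at least $1/2$.

Translate this set by $t$ times the first row of $Q$, where $t\sigma^2=\log(HL)+\kappa$. The image lies in $A$. Since $0\le\Sigma_{1j}\le\sigma^2$, the increase in $U$ is at most
$$ts_1+\tfrac12t^2\sigma^2+\sum_j\mu_j\frac{\Sigma_{1j}}{\sigma^2}e^{t\sigma^2}\le CHL^2.$$
Hence $\operatorname{Cov}(s_1,1_A)\ge e^{-CHL^2}$.

Every proposal satisfies
$$\delta_1\le\varepsilon\zeta_1-\tfrac h2\big(s_1+\sigma^2(\mu_1\wedge H)-\kappa L\big).$$
So a proposal from $A$ has $\delta_1>-\sigma^2hH/4$ with probability at most $e^{-chH^2}$. By symmetry, the remaining accepted moves from $A$ have the same mass as the accepted moves ending in $A$ with $\delta_1\ge\sigma^2hH/4$. For these $s_1'\ge0$, so $-s_1\le\delta_1$, and therefore $\varepsilon\zeta_1\ge(\delta_1-\kappa hL)/2\ge chH$. This also has probability at most $e^{-chH^2}$.

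Thus $\mathcal E(1_A)\le2e^{-cHL^3}$. By (7), $V\ge v(s_1)/n\ge e^H/n\ge H$. □

**Remark 2:** In (17), $N_H$ is roughly the number of sites at which the gradient is truncated. A fixed $H$ gives $\inf_hV=n^{1+o(1)}$, which is no better in exponent than the lower bound for random walk Metropolis. The exponent $1/3$ is attained for $H$ between $\exp\{\sigma\sqrt{(4/3)\log n}\}$ and $n^{1/3}$.

## 5 Discussion

Truncation was introduced to secure a qualitative property. Theorem 3 shows that it also determines the order of the Monte Carlo error. A low level makes the algorithm behave like a random walk at the truncated sites. A high level creates traps that can only be avoided by a small proposal variance. The data-based choice of CMW asymptotically avoids both problems.

The results are asymptotic, and the factors $n^{o(1)}$ may matter at moderate $n$. The upper bound in Theorem 1(b) applies to each function separately, whereas the exact constant is proved only on average over sites. Condition (1) excludes infill asymptotics. We have not treated burn-in, the exponential-log model of CMW, or priors on the regression and covariance parameters.

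## Appendix A

*Proof of Lemma 1.* Under the distribution of $\Gamma$, the sum $|\gamma|^2+\sum_i(s_i^4+\mu_i^4)$ has mean $O(n)$ and, by (3), variance $O(n)$. The same then holds for its conditional expectation given $Y$. Conditioning on $\Gamma$ shows similarly that $\sum_iY_i^4$ has mean and variance $O(n)$. Also $\max_i\mu_i\le e^{C\sqrt{\log n}}$, and hence $\max_iY_i\le L/4$, with high probability. This gives (T1).

In model (ii), (T2) and (T3) are trivial. In model (i) we use the Poisson bound $\Pr(Y_i\le(1-t)\mu_i\mid\Gamma)\le e^{-t^2\mu_i/2}$. It gives $\Pr(\max_iY_i\le L/4\mid\Gamma)\le e^{-X/8}$, so
$$\mathbf E\big[e^{X/16}-1;\ \max_iY_i\le L/4\big]\le\mathbf E\big[e^{-X/16};\ X>0\big]\le e^{-L/32}.$$
Markov's inequality yields (T2).

If $H\ge(\log n)^2$, $\mu_i>3H/4$ and $Y_i\le H/2$, then $\mu_i>\frac34(\log n)^2$ and $Y_i\le2\mu_i/3$. The expected number of sites with the last two properties is at most $ne^{-(\log n)^2/24}$. This gives (T3). □

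For admissibility of $H=2\max_iy_i$, only the lower bound in (9) remains to be checked. By (1) there are $cn$ sites with pairwise covariances at most $1/(2\kappa)$. For these, $\mathbf E(S_i-S_j)^2\ge1/\kappa$. Sudakov's inequality (Ledoux and Talagrand, 1991) gives $\mathbf E\max_iS_i\ge c\sqrt{\log n}$, and the maximum has variance at most $\kappa$ by (3). Hence $\max_iY_i\ge e^{c\sqrt{\log n}}$ with high probability.

## Appendix B

We assume (1), (10) and typical data. Put $N(\gamma)=\#\{i:\mu_i>0.9H\}$ and
$$R=1+|\gamma|^2/n+X+N/(1+\nu(H)).$$
Then
$$\mathrm Ee^{cR}\le C. \tag{18}$$
For the second and third terms this follows from (3), (T1) and (T2). The last term vanishes in model (ii). In model (i), let $\phi$ rise linearly from 0 at $\log(0.75H)$ to 1 at $\log(0.9H)$, and be constant on either side. Then $N\le|\phi(\eta)|^2$, and $|\phi(\eta)|$ is $C$-Lipschitz in $\gamma$ with second moment at most $\nu(H)$. So (3) applies again.

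We compare the algorithm with a smooth reference algorithm. In model (ii) let $\lambda_0=\lambda$. In model (i) let $\lambda_0(t)=L\vartheta(t-\log L)$, where $\vartheta$ is fixed, smooth and nondecreasing, $\vartheta(t)\le e^t$ with equality for $t\le0$, and $\vartheta$ is constant for $t\ge1$. Then $0\le\lambda_0\le3L$, and for fixed $j\ge0$ and $k\ge1$,
$$\sup_t\,(1+|t|)^j|\lambda_0^{(k)}(t)|\lesssim1. \tag{19}$$
Write $m,\dot m,\ddot m,\dddot m$ for $\lambda_0$ and its derivatives evaluated at $\eta$. In this appendix, let
$$g=\nabla U_0=\gamma+Q^{\mathrm T}(m-y),\qquad J=\nabla^2U_0,\qquad r=Qg.$$
Thus $r_i=\eta_i+O(L)$, $\|J\|\lesssim1$ and $Jg=g+Q^{\mathrm T}(\dot mr)$. Let $\Delta_0(\gamma,\gamma')$ be (6) with $U_0$ and this $g$. Differentiation gives
$$\begin{aligned}\partial_\gamma\Delta_0&=\tfrac12Q^{\mathrm T}(m-m'+\dot m\delta)+\tfrac h4Jg,\\ \partial_{\gamma'}\Delta_0&=\tfrac12Q^{\mathrm T}(m-m'+\dot m'\delta)-\tfrac h4J'g'.\end{aligned} \tag{20}$$
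Define
$$F=\Delta_0\big(\gamma,\gamma-\tfrac h2g+\varepsilon z\big),\qquad M(\gamma)=\mathrm E_zF,\qquad T=\tfrac1{12}\sum_i\ddot m_i\zeta_i^3-\tfrac14z\cdot Jg.$$
Expanding $\zeta_i^3$ in Hermite polynomials gives
$$\tau(\gamma)^2:=\mathrm E_zT^2=\tfrac1{24}\sum_{i,j}\ddot m_i\ddot m_j\Sigma_{ij}^3+\tfrac1{16}\big|Q^{\mathrm T}(\ddot m_i\Sigma_{ii})_i-Jg\big|^2. \tag{21}$$

**Lemma 4.** *We have $|\nabla M|^2+\mathrm E_z(F-M-\varepsilon^3T)^2\lesssim n^{-1/3}R$, and $\tau$ has Lipschitz constant $\lesssim1$.*

*Proof.* For the reference proposal, $\delta=\varepsilon\zeta-(h/2)r$. Every $t$ between $\eta_i$ and $\eta_i'$ satisfies $|t|\ge|\eta_i|/2-|\zeta_i|-1$. So (19) absorbs all powers of $r_i$ in the Taylor expansions below.

Write $O_k$ for a vector whose entries have $L^p(dz)$-norm $\lesssim\varepsilon^k$ for each fixed $p$, uniformly in $\gamma$ and $i$. This class is preserved by $\Sigma$. We obtain
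$$\begin{aligned}m'-m&=\varepsilon\dot m\zeta+O_2,\\ m-m'+\dot m'\delta&=\tfrac12h\ddot m\zeta^2+O_3,\\ m-m'+\tfrac12(\dot m+\dot m')\delta&=\tfrac1{12}\varepsilon^3\dddot m\zeta^3+O_4.\end{aligned}$$
Since $r'-r=\delta+\Sigma(m'-m)$, we also have
$$\dot m'r'-\dot mr=\varepsilon\big(\ddot mr\zeta+\dot m\zeta+\dot m\,\Sigma(\dot m\zeta)\big)+O_2.$$

Write $O^*_k$ for a vector in $\mathbb R^d$ with $L^2(dz)$-norm $\lesssim\varepsilon^k\sqrt{nR}$. Then $g=O_0^*$, and
$$J'g'-Jg=\varepsilon z-\tfrac h2g+Q^{\mathrm T}(m'-m+\dot m'r'-\dot mr)$$
is the sum of an $O^*_1$ term that is linear in $z$ and an $O^*_2$ term. By (20),
$$\partial_{\gamma'}\Delta_0=h\nabla_zT+O^*_3=O_2^*.$$
Hence $\nabla_z(F-\varepsilon^3T)=O^*_4$. Moreover,
$$\nabla_\gamma F=Q^{\mathrm T}\big(m-m'+\tfrac12(\dot m+\dot m')\delta\big)+\tfrac h4(Jg-J'g')-\tfrac h2J\,\partial_{\gamma'}\Delta_0$$
is an odd function of $z$ plus $O^*_4$. Since $\varepsilon^8n\le Cn^{-1/3}$, the first claim follows by taking $\mathrm E_z$ and applying (3) in $z$.

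For the second claim, the matrix $(\Sigma_{ij}^3)$ is positive semidefinite with norm at most $\kappa^3$. So (21) expresses $\tau$ as the length of a vector-valued function. By (19), the Jacobian of this function has norm $\lesssim1$. □

**Lemma 5.** *Let $\Delta$ be the log acceptance ratio of the actual proposal, driven by the same $z$. For every $\gamma$, with $z$-probability at least $1-1/n$,*
$$\Delta\ge F-n^{-b/3}R,\qquad\text{and}\qquad|\Delta-F|\le n^{-b/3}R\ \text{ if }X(\gamma)=0.$$

*Proof.* In model (ii), $\Delta=F$. In model (i) write $g_H=g+Q^{\mathrm T}e$, where $e=\mu\wedge H-m$. Write also $U=U_0+\sum_i\omega(\eta_i)$, where $\omega$ vanishes below $\log L$ and $0\le\dot\omega\le\lambda$. With $\hat H=H+3L$ we have $|e_i|\le\mu_i\wedge\hat H$.

Assume $\max_i|\zeta_i|\le\log n$. Then the actual proposal, the reference proposal and all points between them satisfy
$$\delta_i=-\tfrac h2\eta_i+\varepsilon\zeta_i+O(h\hat H)=-\tfrac h2\eta_i+O(L^Cn^{-b}). \tag{22}$$
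Let $I=\{i:\mu_i>0.9(H\wedge L)\}$ and $Z=\sum_{i\in I}\mu_i$. For $i\notin I$, (22) gives $\mu_i'\le H\wedge L$, so $e_i$, $e_i'$, $\omega(\eta_i)$ and $\omega(\eta_i')$ vanish. For $i\in I$ we have
$$\eta_i\ge-1,\qquad \mu_i'\le2\mu_i,\qquad 1+|\eta_i|+|\eta_i'|\le C\mu_i.$$
If $H>L$ then $Z\le X$. Otherwise $\hat H\lesssim1$ and $Z\le X+LN$. In both cases (10) gives $h\hat HZ\lesssim n^{-b}R$.

The two proposals differ by $(h/2)Q^{\mathrm T}e$. Between them, (22) gives $|\delta_j|\le1+|\eta_j'|$, so the entries of $\dot m'\delta$ and $\dot m'r'$ are $\lesssim1$ in absolute value. By (20), $|(Q\partial_{\gamma'}\Delta_0)_i|\lesssim1+|\eta_i|$. For the actual proposal $\gamma'$ we conclude that
$$|\Delta_0(\gamma,\gamma')-F|\lesssim h\sum_{i\in I}|e_i|(1+|\eta_i|)\lesssim h\hat HZ\lesssim n^{-b}R.$$

Next,
$$\begin{aligned}\Delta-\Delta_0(\gamma,\gamma')={}&\sum_{i\in I}\Big[\omega(\eta_i)-\omega(\eta_i')+\tfrac12\delta_i(e_i+e_i')\Big]\\&+\tfrac h8\big[e\cdot(2r+\Sigma e)-e'\cdot(2r'+\Sigma e')\big].\end{aligned}$$
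The second line is $O(h\hat HZ)$. Consider a term of the first line with $\mu_i>L/2$. By (22),
$$\omega(\eta_i')-\omega(\eta_i)\le2\mu_i(\delta_i)_+\lesssim n^{-b}\mu_i,\qquad|\delta_i(e_i+e_i')|\lesssim(h\hat H+n^{-b})\mu_i.$$
These terms sum to at least $-L^Cn^{-b}X$, and are absent if $X=0$.

The remaining terms have $0.9H<\mu_i\le L/2$. There are at most $N$ of them, and each equals $\varepsilon\zeta_ie_i+O(L^Ch)$. The sum of the $\varepsilon\zeta_ie_i$ is a centred Gaussian variable with variance $\lesssim hN\le n^{-b}R$. It is therefore $\lesssim n^{-b/2}R$ in absolute value, unless it exceeds $\log n$ standard deviations. The two excluded events have total probability less than $1/n$. □

*Proof of Proposition 1.* Let $\tilde\tau^2$ be (21) with $\lambda$ in place of $\lambda_0$. With $\mathcal Lf=\operatorname{tr}\nabla^2f-\nabla U\cdot\nabla f$,
$$\tilde\tau^2=\tfrac1{24}\sum_{j,k,l}(\partial_{jkl}U)^2+\tfrac1{16}\sum_k(\mathcal L\partial_kU)^2.$$
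The integrated Bochner formula (Bakry *et al.*, 2014) states that
$$\mathrm E(\mathcal Lf)^2=\mathrm E\big[\operatorname{tr}((\nabla^2f)^2)+\nabla f\cdot\nabla^2U\,\nabla f\big].$$
It gives $\mathrm E\tilde\tau^2=nK^2$. Since $\dot\lambda,|\ddot\lambda|\le\lambda$, (T1) and (21) give $K\le C$, while (8) gives $K^2\ge d/(16n)\ge c$.

The functions $\tau$ and $\tilde\tau$ agree on $\{X=0\}$, and both are at most $(nR)^C$. So $\mathrm E\tau^2=nK^2+o(1)$ by (T2) and (18). Put $\bar M=\mathrm EM$. Lemma 4 and (3) now give
$$\tau/(K\sqrt n)\to1,\qquad M-\bar M\to0\qquad\text{in }L^2(\pi).$$

Re (a). The second order Poincaré inequality (Chatterjee, 2009, Theorem 2.2) bounds the total variation distance between the law of $T$ given $\gamma$ and $N(0,\tau^2)$ by
$$2\sqrt5\,\tau^{-2}\big(\mathrm E_z|\nabla_zT|^4\big)^{1/4}\big(\mathrm E_z\|\nabla_z^2T\|^4\big)^{1/4}.$$
Since $\nabla_z^2T=\frac12Q^{\mathrm T}\operatorname{diag}(\ddot m\zeta)Q$, this is $\lesssim\sqrt{nR}/\tau^2$. Put $t=K\sqrt{nh^3}$, which is at most a constant $t_0$. By Lemmas 4 and 5, the bounded Lipschitz distance between the law of $\Delta$ given $\gamma$ and $N(\bar M,t^2)$ tends to zero in $\pi$-probability.

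We identify $\bar M$ by the usual reversibility argument (cf. Vogrinc and Kendall, 2021). For continuous $\phi$ with compact support, $\mathrm E\phi(\Delta)=\mathrm E[e^\Delta\phi(-\Delta)]$. If $\bar M$ is bounded, this identity passes to every subsequential normal limit, whose exponential must then have mean one. Hence $\bar M+t^2/2\to0$ whenever $\bar M$ is bounded.

For fixed $n$, $\bar M$ is continuous in $h$ and tends to zero as $h\to0$. Also, (10) is preserved when $h$ decreases. If $\bar M$ were unbounded, we could therefore decrease $h$ along a subsequence so that $|\bar M|=t_0^2/2+1$. This contradicts the bounded case. Part (a) follows, since $1\wedge e^x$ has mean $2\Phi(-t/2)$ under $N(-t^2/2,t^2)$.

Re (b). Put $f=5\varepsilon^3\tau-M$ and $B=f+6n^{-b/3}R$. By Lemma 4, the standard deviation of $F$ given $\gamma$ is at most $\varepsilon^3\tau+n^{-b/3}R$. Chebyshev's inequality and Lemma 5 give
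$$\Pr{}_z(\Delta<-B)\le\tfrac1{25}+\tfrac1n\le\tfrac1{10}\qquad\text{for every }\gamma.$$
We have $\mathrm Ef\le C_0$ for a constant $C_0>0$, and $|\nabla f|^2\lesssim n^{-1/3}R$. With $p=(\log n)^2$, the Cauchy-Schwarz inequality, (3) and (18) give
$$\mathrm Ee^{p(B-C_0)}\le\Big(\mathrm Ee^{4p^2|\nabla f|^2}\ \mathrm Ee^{12pn^{-b/3}R}\Big)^{1/2}\le C.$$
Let $w=1\vee e^B$ and $w_0=e^{C_0+1}$. Then
$$\mathrm E[w^{12};\,w>w_0]\le w_0^{12}\,\mathrm Ee^{p(B-C_0-1)}\le Ce^{-p},$$
which completes the proof of (11). □
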